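# Tight Planted-Clique and Low-Degree Lower Bounds for Masked Mixture Factorization with Saturating Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked Mixture Factorization (MMF) reaches rank $B^2/4$ with $B$ parameters per row and column. We ask how much of this quadratic saving an efficient algorithm can guarantee. We consider $n\times n$ matrices, budgets $B=n^\beta$ with $0<\beta\le 1/2$, and saturating masks, which include Gaussian, sigmoid, tanh and triangle masks but not sine masks. The truncated SVD explains at least a $4/B$ fraction of what the best MMF of the same budget explains. Under the planted clique conjecture, no efficient algorithm with finite-precision output guarantees a fraction $B^{-1+\delta}$. Under the same conjecture, efficiently completing a bounded matrix that is entrywise close to an MMF takes $nB^{2-o(1)}$ samples for a worst-case sampling distribution, although $\tilde O(nB)$ suffice statistically. For uniform sampling with no added noise, we prove the same sample bound unconditionally against predictors of low coordinate degree.

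**Keywords:** Matrix factorization, Matrix completion, Planted clique, Statistical–computational gaps

## 1 Introduction

Classical matrix factorization pays one parameter per row and column for each unit of rank. Park, Lee, Lee and Kang [18] introduced Masked Mixture Factorization (MMF) to lower this price. Their model applies $K$ shifted masks to shared factors of rank $R$. It has a budget of $B=K+R$ parameters per row and column, and they prove that its generic rank is $\min\{n,KR\}$. In their experiments, MMF reconstructs matrices better than the SVD at equal budget and is competitive in matrix completion.

The rank theorem describes what the model contains, but a training algorithm must still find the parameters. This raises a question: *if a matrix has a compact MMF, can an efficient algorithm take advantage of it?* An algorithm can always ignore the masks and treat the target as a matrix of rank $B^2/4$. That forfeits the whole saving.

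In this paper, we show that in the worst case nothing substantially better is possible. Our results concern *saturating* masks, defined in Section 3, and budgets polynomial in $n$.

Our contributions are the following.

- **Construction.** We give random matrices that are entrywise close to an MMF with about $n^{3/2}$ bits. Under the planted clique conjecture, no efficient code with $n^{2-\epsilon}$ bits explains even 1% of their energy (Theorem 3).
- **Reconstruction.** Under the same conjecture, for $B\le\sqrt n$ and finite-precision outputs, the SVD is an optimal approximation algorithm for MMF up to a factor $B^{o(1)}$. This holds along the whole trade-off between output budget and accuracy (Theorem 4).
- **Completion.** Under the same conjecture, efficient distribution-free completion needs $n^{1-o(1)}\min\{n,B^2\}$ samples, which is tight (Theorem 5). For predictors of low coordinate degree, the bound holds unconditionally, under uniform sampling and without added noise (Theorem 6).

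The results are asymptotic and the instances are synthetic. They limit what can be guaranteed for MMF, and they do not contradict the experiments of [18].

## 2 Related Work

**High-Rank Factorizations.** Like MMF, the Hadamard decomposition reaches quadratic rank from a linear budget [6]. Sums of permuted block-diagonal matrices, which we embed in MMF, are studied under the names blocky rank and spiky rank [8]. Our instances are a bipartite, counting version of random intersection graphs [12], whose cliques can be recovered efficiently in other parameter ranges [7].

**Reductions.** Planted clique is a standard source of hardness for problems with one hidden sparse component [1, 2]. Hirahara and Shimizu [10] showed that the conjecture implies an essentially optimal bound on distinguishing advantage. Our Lemma 7 is a weak form of their theorem, proved here for completeness. Hardt et al. [9] derive hardness of constant-rank completion on adversarial observation patterns from graph-coloring assumptions. Computational incompressibility goes back to Yao [23].

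**Low-Degree Bounds.** Schramm and Wein [19] bound low-degree estimators through cumulants, and Sohn and Wein [20] do so through dual certificates. The closest result to our completion bounds is that of Luo and Gao [16]. They show that singular value thresholding is nearly optimal among low-degree polynomials for block models and biclustering with at most $\sqrt n$ clusters. Even [5] treats Gaussian mixtures with missing data. These arguments use independent noise on the observed values. Theorem 6 has no such noise, and it covers the larger class of functions of low coordinate degree [11, 13].

**Positioning.** We know of no published lower bound for MMF. In the planted clique problem, the hidden component carries a vanishing share of the energy. In our instances the hidden structure carries almost all of it, and the algorithm need not recover any parameter or output an MMF.

## 3 Proposed Construction

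We use the default parameterization of [18]. An MMF with mask $f$ is a matrix $Y\in\mathbb R^{n\times n}$ of the form

$$Y_{ij}=\frac1{K^2}\sum_{k=1}^K\sum_{r=1}^R U_{ir}V_{jr}\,f\!\Big(\tfrac kK(r-s^U_{k,i})\Big)f\!\Big(\tfrac kK(r-s^V_{k,j})\Big).\tag{1}$$

Let $\mathcal M_B$ be the set of such matrices with $K+R\le B$. It is closed under scaling, and its members have rank at most $B^2/4$.

A bounded function $f$ is **saturating** if it converges exponentially fast to limits $f_\pm$ at $\pm\infty$, and either $f_+\ne f_-$ or $f_+=f_-=0\neq f(0)$. The Gaussian, the sigmoid, tanh and the triangle $(1-|x|)_+$ are saturating.

The construction has two parts.

1. **Superposition of bicliques** (Section 3.1). We add up about $B^2$ sparse rank-one matrices, each too faint to locate.
2. **Packing into masks** (Section 3.2). One shift selects among many latent dimensions, so about $B$ masks hold the entire sum.

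### 3.1 Superposition of Bicliques

Let $Q$ and $\sqrt\lambda$ be positive integers, and put $q=1/Q$ and $\rho=\lambda Q^2$. For $c\in[\rho]$, let $\phi_c,\psi_c\in\{0,1\}^n$ have independent Bernoulli$(q)$ entries. Let $\Xi$ be an independent matrix of i.i.d. geometric entries, with $\Pr(\Xi_e=t)=2^{-t-1}$ for $t\ge0$. Define

$$W=\sum_{c=1}^{\rho}\phi_c\psi_c^\top,\qquad X=\frac{W-\lambda}{\sqrt\lambda},\qquad T=X+\frac{\Xi-1}{\sqrt\lambda},\tag{2}$$

where scalars are subtracted entrywise. Each entry $W_e$ is binomial with mean $\lambda$.

Throughout, $Q$ and $\lambda$ are at least fixed positive powers of $n$. Hence $\mathbb ET_e^2=1+o(1)$ and $\mathbb ET_e^4=O(1)$. With $\|\cdot\|_\infty$ denoting the largest absolute entry, the following hold with probability $1-o(1)$:

$$\|X\|_\infty\le\log n,\qquad \|T-X\|_\infty\le\frac{\log^2n}{\sqrt\lambda},\qquad \|T\|_F^2=(1+o(1))n^2.\tag{3}$$

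The first two bounds follow from Bernstein's inequality, the geometric tail and a union bound. The third follows from Chebyshev's inequality, because entries that share no row or column are independent.

### 3.2 Packing into Masks

**Proposition 1.** *For each saturating $f$ there is a constant $C_f$ with the following property. If $C_f\lambda Q\log^2n\le K=R\le n$, then with probability $1-o(1)$ some matrix $Y$ of the form (1), with $O(\log n)$-bit parameters, satisfies $\|X-Y\|_\infty\le n^{-3}$.*

*Proof.* See Appendix A. □

The proposition uses the balanced split $K=R$, which maximizes the rank. The base factors in its proof are deterministic, so the instances stay hard when only the shifts are unknown.

## 4 Theoretical Analysis

We first establish an identity obeyed by all efficient algorithms (Section 4.1). We then apply it to reconstruction (Section 4.2) and completion (Section 4.3). Section 4.4 gives the unconditional bound.

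**Notation.** An algorithm is *efficient* if it is a family of randomized circuits of polynomial size. The *gain* of an approximation $\hat T$ is $\|T\|_F^2-\|T-\hat T\|_F^2$. We write $\mathrm{OPT}_B(T)$ for the supremum of the gain over $\mathcal M_B$. We use the planted clique conjecture in the following non-uniform form.

**(PC)** *Fix $a<1/2$. Along no sequence with $N\to\infty$ and $k\le N^a$ can an efficient test distinguish $G(N,1/2)$ from $G(N,1/2)$ with a uniformly planted $k$-clique, with both error probabilities tending to zero.*

### 4.1 A Computational Stein Identity

For a fixed $0<\epsilon<1/10$, set

$$Q=\lceil n^{1/2+\epsilon}\rceil,\qquad \sqrt\lambda=\lceil n^{\epsilon/4}\rceil.\tag{4}$$

Let $\Sigma_e=1$ if $\Xi_e\ge1$, and $\Sigma_e=-1$ otherwise. These are independent fair signs, and they are independent of $W$.

**Lemma 2.** *Assume (PC) and (4), and fix a polynomial size bound. Uniformly over entries $e$ and randomized circuits $g$ of that size with values in $[-1,1]$,*

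$$\mathbb E[g(T)\,T_e]=\sqrt\lambda\;\mathbb E[g(T)\,\Sigma_e]+O(n^{-\epsilon/4}).$$

*Proof.* See Appendix B. □

An efficient algorithm can therefore fit the signal only insofar as it also fits pure noise. The lemma is a computational version of the Stein–Chen identity $\mathbb E[(P-\lambda)g(P)]=\lambda\,\mathbb E[g(P+1)-g(P)]$ for a Poisson variable $P$ [3].

### 4.2 Reconstruction

**Theorem 3.** *Let $f$ be saturating, assume (PC), and draw $T$ from (2) with parameters (4).*

*(a) With probability $1-o(1)$, the matrix $T$ is entrywise within $n^{-\epsilon/5}$ of an MMF with budget at most $n^{1/2+2\epsilon}$ and $O(\log n)$-bit parameters.*

*(b) Suppose an efficient encoder maps $T$ to $b\le n^{2-\epsilon}$ bits, from which an efficient deterministic decoder computes $\hat T$. Then $\|T-\hat T\|_F^2\ge(1-n^{-\epsilon/5})\|T\|_F^2$ with probability $1-o(1)$.*

*Proof.* See Appendix C. □

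For the next result, a *budget-$B'$ model* stores $B'n^{o(1)}$ bits for each row and each column. A fixed efficient deterministic decoder computes each entry from the two corresponding strings. This covers floating-point matrix factorization, Hadamard decompositions, and MMF with any efficiently computable mask.

**Theorem 4.** *Let $f$ be saturating, fix $0<\beta\le1/2$ and $0<\delta<1$, and put $B=\lfloor n^\beta\rfloor$. Let $\alpha,B'\ge1$.*

*(a) For every $T$, the rank-$B'$ truncated SVD has gain at least $\min\{1,4B'/B^2\}\,\mathrm{OPT}_B(T)$.*

*(b) Assume (PC) and $\alpha B'\le B^{2-\delta}$. No efficient algorithm returns, on every rational input $T$ and with probability at least $1/2$, a budget-$B'$ model with gain at least $\mathrm{OPT}_B(T)/\alpha$.*

*Proof.* See Appendix C. □

At a matched budget, the best efficient approximation ratio is thus $B^{1-o(1)}$, and the SVD attains it. To guarantee a constant fraction of the gain of MMF, an efficient algorithm needs budget $B^{2-o(1)}$, as the SVD does.

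### 4.3 Completion

A learner sees $m$ entries of $T$ at independent positions drawn from a distribution $\mu$. Its error is $\mathbb E(\hat T_e-T_e)^2$ for a fresh position $e\sim\mu$.

**Theorem 5.** *Let $f$ be saturating and assume (PC). Fix $\beta,\delta\in(0,1)$ and put $B=\lfloor n^\beta\rfloor$. There are $\eta>0$, a distribution $\mu$ (uniform if $\beta>1/2$), and parameters in (2) with the following properties.*

*(a) With probability $1-o(1)$, we have $\|T\|_\infty\le2\log n$, and $T$ is entrywise within $n^{-\eta}$ of a member of $\mathcal M_B$ with $O(\log n)$-bit parameters.*

*(b) Every efficient learner with $m\le n^{1-\delta}\min\{n,B^2\}$ samples has expected error at least $1-o(1)$, which is the error of predicting zero.*

*Proof.* See Appendix D. □

Standard upper bounds show that this is tight. Consider any $\mu$ and any $T$ as in (a).

- There are $2^{O(nB\log n)}$ candidate MMFs. By Hoeffding's inequality, least squares over the clipped candidates reaches error $o(1)$ from $\tilde O(nB)$ samples.
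- The max-norm satisfies $\gamma_2(Y)\le\sqrt{\operatorname{rank}Y}\,\|Y\|_\infty$ [15]. The ball $\{\gamma_2\le\gamma\}$ has Rademacher complexity $O(\gamma\sqrt{n/m})$ for every $\mu$ [22]. Hence least squares over $\{\gamma_2\le2B\log n,\ \|\cdot\|_\infty\le3\log n\}$, a semidefinite program, reaches error $o(1)$ from $\tilde O(nB^2)$ samples.
- With $\tilde O(n^2)$ samples, memorizing the entries suffices.

The statistical cost thus follows the parameter count, while the cost for efficient learners follows the rank.

### 4.4 Uniform Sampling without Added Noise

Theorem 5 needs a conjecture and a little noise. For $\beta\le1/2$ it also needs non-uniform sampling. We now remove all three, at the price of restricting the predictor.

Fix an entry $e_0$, and reveal each other entry of $X$ independently with probability $p$. A predictor has *coordinate degree* at most $D$ if it is a sum of arbitrary functions that each depend on at most $D$ positions. Each function sees which of its positions are revealed, together with their exact values. This includes all degree-$D$ polynomials in the observations.

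**Theorem 6.** *Let $f$ be saturating and fix $\beta,\delta\in(0,1)$. Put*

$$B=\lfloor n^\beta\rfloor,\quad D=\lfloor n^{\min\{\beta,\delta\}/30}\rfloor,\quad\lambda=D^4,\quad Q=\lfloor B/D^5\rfloor.$$

*With probability $1-o(1)$, the matrix $X$ is entrywise within $n^{-3}$ of $\mathcal M_B$. If $p\le n^{-\delta}\min\{1,B^2/n\}$, then every predictor $g$ of coordinate degree at most $D$ satisfies $\mathbb E(g-X_{e_0})^2\ge1-o(1)$.*

*Proof.* See Appendix E. □

On the event in the theorem, $X$ is exactly an MMF rounded to the grid $\lambda^{-1/2}\mathbb Z$.

## 5 Conclusion

For saturating masks and under (PC), efficient algorithms cannot guarantee any polynomial part of the quadratic saving of MMF, in reconstruction or in completion. Stronger guarantees will need assumptions on the data beyond closeness to the model. Our proofs do not cover targets generated by sine masks, and we leave that case open.

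## A Proof of Proposition 1

An *equality matrix* has entries $\mathbf 1\{a(i)=b(j)\}$ for labelings $a,b:[n]\to[P]$. We write $W$ as a sum of such matrices, and then realize each with at most two masks.

**Step 1: Equality matrices.** Split the bicliques $\phi_c\psi_c^\top$ into $\lambda Q$ groups of size $Q$, and let $\ell=\lceil\log n\rceil$. A given row or column lies in at least $\ell$ bicliques of a given group with probability at most $\binom Q\ell q^\ell\le1/\ell!$. By a union bound, with probability $1-o(1)$ this happens nowhere.

Fix a group, number its bicliques by $[Q]$, and take $(u,v)\in[\ell]^2$. Label each row by the $u$-th biclique of the group that contains it, or by $Q+1$ if there is none. Label each column by its $v$-th biclique, or by $Q+2$ if there is none. Summing the resulting equality matrices over $(u,v)$ counts each biclique containing $(i,j)$ exactly once. Thus $W$ is a sum of $m=\lambda Q\ell^2$ equality matrices with $P=Q+2$ labels.

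**Step 2: Saturation.** Choose an even integer $L=O(\log n)$ such that $|f(\pm x)-f_\pm|\le n^{-6}$ for $x\ge L/4$. For large $C_f$, we have $K\ge4m+4$ and $R\ge(2P+1)L$.

Set $V_{jr}=1$ and $U_{ir}=K^2w_r/\sqrt\lambda$, with weights $w$ supported on multiples of $L$. We use only components with $k\ge K/2$. Every unused component receives the shift $-KL$ in all rows and columns. In Step 3 we replace $f(\pm x)$ by $f_\pm$ for $x\ge L/4$, and we omit the common factor $1/\sqrt\lambda$.

**Step 3: Gadgets.**

*[Case 1: $f_+=f_-=0$.]* Put $w_{aL}=f(0)^{-2}$ for $a\in[P]$, and $w_{(P+1)L}=-\lambda f(0)^{-2}$. A component with shifts $a(i)L$ and $b(j)L$ contributes $\mathbf 1\{a(i)=b(j)\}$. One more component, with all shifts equal to $(P+1)L$, contributes $-\lambda$. Unused components contribute zero.

*[Case 2: $d=f_+-f_-\ne0$.]* Reversing the order of the latent dimensions replaces $f(x)$ by $f(-x)$, so we may assume $f_+\ne0$. Put $w_{uL}=(-1)^{u-1}/d^2$ for $u\in[2P]$. Give a row with label $a$ the shift $(2a-\frac12)L$, and give a column with label $b$ the shift $(2b+\frac12)L$. These $2P$ dimensions contribute

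$$\sum_{u=1}^{2P}\frac{(-1)^{u-1}}{d^2}\big(f_+-d\,\mathbf 1\{u\le2a-1\}\big)\big(f_+-d\,\mathbf 1\{u\le2b\}\big)=\mathbf 1\{a\le b\}-\frac{f_+}d.$$

A second component with labels $P+1-a$ and $P+1-b$ contributes $\mathbf 1\{a\ge b\}-f_+/d$. The two add up to $\mathbf 1\{a=b\}$ plus a constant. Unused components contribute zero on these dimensions.

The dimension $(2P+1)L$ lies to the right of every shift, so it adds the constant $Kf_+^2w_{(2P+1)L}$. We choose this weight so that all the constants sum to $-\lambda$.

**Step 4: Error.** In both cases the idealized sum is $W-\lambda$, and $\sum_r|w_r|=O(n)$. The replacement in Step 2 therefore costs $O(Kn\cdot n^{-6})=O(n^{-4})$ per entry. The shifts are integers of polynomial size, and rounding $U$ to $O(\log n)$ bits costs another $O(n^{-4})$. □

## B Proof of Lemma 2

Let $\Gamma_0$ be a uniformly random $n\times n$ binary matrix. Let $\Gamma_1(\pi)$ be the entrywise OR of $\Gamma_0$ and $\phi\psi^\top$, where $\phi,\psi$ have independent Bernoulli$(\pi)$ entries. Put $\xi=n^{-\epsilon/2}$. Circuits can sample all the distributions below to exponentially small total variation error, which we ignore.

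**Lemma 7.** *Assume (PC) and (4), and let $\pi\in\{1/Q,\,2/(Q+1)\}$. Fix a polynomial size bound. For all large $n$, every randomized circuit $h$ of that size with values in $[-1,1]$ satisfies $|\mathbb Eh(\Gamma_1(\pi))-\mathbb Eh(\Gamma_0)|\le\xi$.*

*Proof.* Suppose that this fails for infinitely many $n$. Let $N$ be the least multiple of the denominator of $\pi$ above $n^{1+3\epsilon/2}$, and let $k=\pi N=O(n^{(1+\epsilon)/2})$. Then $k\le N^a$ for a fixed $a<1/2$.

Given a graph on $N$ vertices, take $2M$ disjoint vertex sets of size $n$, where $M=\lceil n^{5\epsilon/4}\rceil$. Pair them to obtain $M$ bipartite adjacency matrices. Without a planted clique, these are independent copies of $\Gamma_0$.

Drawing $t$ balls from a two-color urn of size $N$ with or without replacement gives laws within total variation $O(t/N)$ [4]. Here $t=2nM=o(N)$. With a planted clique, the matrices are therefore jointly within $o(1)$ of independent copies of $\Gamma_1(\pi)$.

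The average of $h$ over $M$ independent copies has standard deviation at most $M^{-1/2}=o(\xi)$. Comparing this average with the midpoint of the two means contradicts (PC). □

We now prove Lemma 2. By symmetry, we take $e=(1,1)$.

**Step 1: Simulation.** Given a binary matrix $\Gamma$, sample the sum $W'$ of $\rho-1$ bicliques and a fresh geometric matrix $\Xi'$. Define

$$h(\Gamma)=g\Big(\big(W'+\Gamma\odot(1+\Xi')-\lambda-1\big)/\sqrt\lambda\Big).$$

Write $\Gamma_1=\Gamma_1(q)$ and $A=\phi\psi^\top$. A geometric variable equals $0$ with probability $1/2$, and otherwise it is one plus a geometric variable. Hence, conditionally on $\phi$ and $\psi$,

$$\big(\Gamma_1\odot(1+\Xi'),\ \Gamma_1\big)\ \overset{d}=\ \big(A+\Xi,\ \mathbf 1\{A+\Xi\ge1\}\big).\tag{5}$$

Let $\Gamma_2$ be $\Gamma_1$ conditioned on $A_e=1$. The bicliques are exchangeable and $\rho q^2=\lambda$, so

$$\mathbb E[g(T)(W_e-\lambda)]=\lambda\big(\mathbb Eh(\Gamma_2)-\mathbb Eh(\Gamma_1)\big).\tag{6}$$

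**Step 2: Pinning an entry.** We define a randomized map $\Pi$ on binary matrices. Set entry $(1,1)$ to one. Fill the rest of the first column and first row with independent Bernoulli$(\frac{1+q}2)$ bits $c_i$ and $r_j$. For $i,j\ge2$, keep the input entry if $c_i=r_j=1$, and otherwise replace it by a fair bit.

Apply $\Pi$ to $\Gamma_1(\pi)$ with $\pi=2q/(1+q)=2/(Q+1)$, and call its planted vectors $\phi',\psi'$. The variable $c_i\phi'(i)$ is Bernoulli$(q)$, and $c_i$ is fair conditionally on $c_i\phi'(i)=0$. The same holds for columns. Thus $\Pi(\Gamma_1(\pi))$ has the law of $\Gamma_2$.

Let $\Gamma_0^+$ be $\Gamma_0$ with entry $e$ set to one. The matrix $\Pi(\Gamma_0)$ has independent entries. Its law differs from that of $\Gamma_0^+$ in $2n-2$ bits, each with Kullback–Leibler divergence at most $q^2$. Lemma 7 and Pinsker's inequality give

$$|\mathbb Eh(\Gamma_2)-\mathbb Eh(\Gamma_0^+)|\le\xi+2q\sqrt n=O(\xi).$$

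**Step 3: Conclusion.** Let $h^*(\Gamma)=h(\Gamma)(2\Gamma_e-1)$. Then $\mathbb Eh(\Gamma_0^+)-\mathbb Eh(\Gamma_0)=\mathbb Eh^*(\Gamma_0)$. Step 2 and Lemma 7, applied to $h$ and $h^*$, give

$$\mathbb Eh(\Gamma_2)-\mathbb Eh(\Gamma_1)=\mathbb Eh^*(\Gamma_1)+O(\xi)=\mathbb E[g(T)\Sigma_e]+O(\xi).$$

The last equality uses (5) and $\Pr(A_e=1)=q^2$. Substitute this into (6) and divide by $\sqrt\lambda$. Both $\xi\sqrt\lambda$ and $\mathbb E|T_e-X_e|$ are $O(n^{-\epsilon/4})$, so the lemma follows. □

## C Proofs of Theorems 3 and 4

Let $\tau=\lceil2\log n\rceil$, and let $\operatorname{clip}$ denote entrywise truncation to $[-\tau,\tau]$.

**Proof of Theorem 3.** Part (a) follows from Proposition 1 and (3), since $\lambda Q\log^2n=o(n^{1/2+2\epsilon})$.

For (b), let $\mathcal E$ be the event that

$$\|T\|_\infty\le\tau,\qquad\|T\|_F^2\ge n^2/2,\qquad\|T-\hat T\|_F^2<(1-n^{-\epsilon/5})\|T\|_F^2.$$

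The matrix $g=\mathbf 1_{\mathcal E}\operatorname{clip}(\hat T)/\tau$ is efficiently computable from $T$. On $\mathcal E$, clipping does not increase the error, so $2\langle\operatorname{clip}\hat T,T\rangle\ge n^{-\epsilon/5}\|T\|_F^2$.

The matrix $g$ takes at most $2^b+1$ values, each of Frobenius norm at most $n$. The maximal inequality for sub-Gaussian variables gives $\mathbb E\langle g,\Sigma\rangle\le n\sqrt{2\log(2^b+1)}=O(n^{2-\epsilon/2})$. Summing Lemma 2 over all entries yields

$$\Pr(\mathcal E)\,\frac{n^{2-\epsilon/5}}{4\tau}\le\mathbb E\langle g,T\rangle=O(n^{2-\epsilon/4}).$$

Thus $\Pr(\mathcal E)=o(1)$. By (3), the first two conditions in $\mathcal E$ hold with probability $1-o(1)$, which proves (b). □

**Proof of Theorem 4.** By the Eckart–Young theorem, $\mathrm{OPT}_B(T)\le\sum_{i\le B^2/4}\sigma_i(T)^2$. The singular values are non-increasing, so (a) follows.

For (b), we use matching pursuit [17] to turn such an algorithm into a code that contradicts Theorem 3.

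**Step 1: Padding.** Let $\epsilon=\delta/12$ and $N=\lfloor B^{2/(1+4\epsilon)}\rfloor\le n$. Given an $N\times N$ matrix, pad it with zeros, run the algorithm, and restrict the output to the original block. Padding does not lower $\mathrm{OPT}_B$, and restriction does not lower the gain. Taking the best of $n$ runs reduces the failure probability to $2^{-n}$. The restricted output is described by $NB'n^{o(1)}$ bits.

**Step 2: Iteration.** Draw $T$ as in Theorem 3 with size $N$. With probability $1-o(1)$, some $Y\in\mathcal M_B$ has $\|T-Y\|_F=o(\|T\|_F)$. Start with $P=0$. While $\langle P,T\rangle<\|T\|_F^2/2$, apply Step 1 to $T-P$ and add the output to $P$. Stop after at most $5\alpha+1$ rounds.

Suppose that no call fails. The residual norm then never increases, so each round starts with $\langle T-P,Y\rangle\ge(\frac12-o(1))\|T\|_F^2$. The best multiple of $Y$ shows that $\mathrm{OPT}_B(T-P)\ge\|T\|_F^2/5$. Each round therefore lowers $\|T-P\|_F^2$ by at least $\|T\|_F^2/(5\alpha)$.

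It follows that the loop ends with $\langle P,T\rangle\ge\|T\|_F^2/2$ and $\|P\|_F\le2\|T\|_F$. Hence $\|T-P/8\|_F^2\le\frac{15}{16}\|T\|_F^2$.

**Step 3: Code length.** The list of outputs determines $P/8$, and its length in bits is

$$O(\alpha)NB'n^{o(1)}\le N^{1+(1/2+2\epsilon)(2-\delta)+o(1)}\le N^{2-2\epsilon+o(1)}.$$

This contradicts Theorem 3(b). □

## D Proof of Theorem 5

**Step 1: Instance.** If $\beta>1/2$, choose $\epsilon<1/10$ with $1/2+2\epsilon<\beta$, and put $N=n$. Otherwise put $\epsilon=\delta/12$ and $N=\lfloor B^{2/(1+4\epsilon)}\rfloor$, so that $N\ge B^2n^{-4\epsilon}/2$.

Draw the $n\times n$ matrix (2), taking $Q$ and $\lambda$ from (4) with $N$ in place of $n$. Proposition 1 and (3) give (a).

Let $\mu$ be uniform on $\lfloor n/N\rfloor$ disjoint diagonal blocks of size $N\times N$. These blocks are independent copies of the size-$N$ instance. They contain at least $nN/2$ entries, and $m=o(nN)$.

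**Step 2: Prediction.** Fix $e$ in the support of $\mu$. Let $\mathcal U$ be the event that $e$ is not sampled. It is independent of $T$ and has probability $1-o(1)$.

The variable $g=\mathbf 1_{\mathcal U}\operatorname{clip}(\hat T_e)/\tau$ can be computed efficiently from the block containing $e$, by simulating the other blocks and the sampling. It is independent of $\Sigma_e$, so Lemma 2 gives $\mathbb E[gT_e]=O(N^{-\epsilon/4})$. Pointwise,

$$(\hat T_e-T_e)^2\ge\mathbf 1_{\mathcal U}T_e^2-2\tau gT_e-4T_e^2\,\mathbf 1\{|T_e|>\tau\}.$$

Since $\mathbb ET_e^4=O(1)$, the right side has expectation $1-o(1)$, uniformly in $e$. □

## E Proof of Theorem 6

Proposition 1 gives the first assertion. For the second, we view entries as edges of a bipartite graph. Write $v(S)$ for the number of vertices touched by an edge set $S$, and write $S+e_0$ for $S\cup\{e_0\}$. For edge sets $H$ avoiding $e_0$, define

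$$\Delta_H=\sum_{G\subseteq H}(-1)^{|H\setminus G|}\,\mathbb E[X_{e_0}\mid W_G].$$

We use two lemmas. The first is a dual certificate in the sense of [20], built from the randomness of the sampling. The second bounds $\Delta_H$ by analyticity, in the manner used for correlation decay in statistical mechanics [14].

**Lemma 8.** *Every $g$ of coordinate degree at most $D$ satisfies*

$$\mathbb E(g-X_{e_0})^2\ge\mathbb EX_{e_0}^2-\sum_{|H|\le D}\Big(\frac p{1-p}\Big)^{|H|}\mathbb E\Delta_H^2.$$

*Proof.* Let $\Omega_e$ indicate that $e$ is revealed, and put $\Omega^G=\prod_{e\in G}\Omega_e$. Then $g$ is a sum of terms $\Omega^Gg_G(W_G)$ with $|G|\le D$. Put

$$\chi_H=\prod_{e\in H}\frac{\Omega_e-p}{1-p},\qquad w=\sum_{|H|\le D}\Delta_H\chi_H.$$

We have $\mathbb E[\Omega^G\chi_H]=p^{|G|}\mathbf 1\{H\subseteq G\}$. Möbius inversion gives $\sum_{H\subseteq G}\Delta_H=\mathbb E[X_{e_0}\mid W_G]$. Since $\Omega$ is independent of $W$, it follows that $\mathbb E[wg]=\mathbb E[X_{e_0}g]$.

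Therefore $\mathbb E(g-X_{e_0})^2=\mathbb EX_{e_0}^2-\mathbb Ew^2+\mathbb E(g-w)^2$. The $\chi_H$ are orthogonal with $\mathbb E\chi_H^2=(p/(1-p))^{|H|}$, which evaluates $\mathbb Ew^2$. □

**Lemma 9.** *With the parameters of Theorem 6, there is $c>0$ such that, for large $n$ and $1\le|H|\le D$,*

$$\mathbb E\Delta_H^2\le72\lambda\,4^{|H|}(8\lambda q)^{2(v(H+e_0)-2)}+e^{-cD^2}.$$

*Proof.* Below, $c$ denotes a positive constant that may change from line to line. Let $\zeta=1/(8D)$, and call $x\in\mathbb Z^H$ *typical* if $|x_e-\lambda|\le\zeta\lambda$ for all $e\in H$. By the Chernoff bound, $W_H$ is atypical with probability at most $e^{-cD^2}$. Since $|\Delta_H|\le2^D\rho$, atypical values contribute at most $e^{-cD^2}$.

Fix a typical $x$, and put $m_G=\mathbb E[W_{e_0}\mid W_G=x_G]/\lambda$ for $G\subseteq H$. We approximate $m_G$ by the value at $q$ of a bounded holomorphic function, and then apply the Schwarz lemma.

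**Step 1: Generating functions.** For complex $u$ and variables $z=(z_e)$, let

$$Z_G=\sum_{S\subseteq G}u^{v(S)}z^S,\qquad A_G=\sum_{S\subseteq G}u^{v(S+e_0)-2}z^S,$$

$$L_G=\lambda\Big(u^{-2}\log Z_G-\sum_{e\in G}z_e\Big),\qquad J_G=A_G/Z_G.$$

A biclique contains $S$ with probability $q^{v(S)}$. So at $u=q$ and $t_e=1+z_e$,

$$\mathbb E\prod_{e\in G}t_e^{W_e}=Z_G^\rho,\qquad\mathbb E\Big[W_{e_0}\prod_{e\in G}t_e^{W_e}\Big]=\lambda A_GZ_G^{\rho-1}.\tag{7}$$

On power series in $z$, we use the submultiplicative norm $\|\sum_\nu F_\nu z^\nu\|=\sum_\nu|F_\nu|(2D)^{-|\nu|}$. Note that $\sum_{\emptyset\ne S\subseteq G}(2D)^{-|S|}\le e^{1/2}-1<1$. For $|u|\le1/(8\lambda)$, this gives

$$\|Z_G-1\|\le|u|^2,\qquad\Big\|Z_G-1-u^2\sum_ez_e\Big\|\le|u|^3,\qquad\|A_G\|\le2.$$

Consequently $\|L_G\|\le2\lambda|u|\le1/4$, $\|e^{L_G}-1\|\le1/3$ and $\|J_G\|\le3$.

**Step 2: A product functional.** Put $y_e=x_e/\lambda$ and $z_e=y_ee^{i\theta_e}-1$. Define

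$$\omega_e(\theta)=\exp\big(x_e(e^{i\theta}-1-i\theta)\big),\qquad I_e=\int_{-\zeta}^{\zeta}\omega_e(\theta)\,d\theta,$$

$$\langle F\rangle=\int_{[-\zeta,\zeta]^H}F(z)\prod_{e\in H}\frac{\omega_e(\theta_e)}{I_e}\,d\theta.$$

We have $\zeta\sqrt{x_e}\to\infty$ and $|\omega_e(\theta)|\le e^{-x_e\theta^2/5}$. Rescaling $\theta$ by $\sqrt{x_e}$ and using dominated convergence shows that both $I_e$ and $\int_{-\zeta}^\zeta|\omega_e|$ equal $(1+o(1))\sqrt{2\pi/x_e}$.

On the domain of integration $|z_e|\le2\zeta$, so $|\langle z_e^j\rangle|\le2(2\zeta)^j\le(2D)^{-j}$ for $j\ge1$. The functional satisfies $\langle1\rangle=1$ and factors over disjoint sets of variables. Hence $|\langle F\rangle|\le\|F\|$. By Step 1, the function

$$\tilde m_G(u)=\langle J_Ge^{L_G}\rangle\big/\langle e^{L_G}\rangle$$

is holomorphic and bounded by $6$ on $|u|\le1/(8\lambda)$, and its denominator has modulus at least $2/3$. For large $n$, this disc contains $q$.

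**Step 3: Comparison with $m_G$.** Take $u=q$. Cauchy's formula, applied to (7) on the torus $|t_e|=y_e$, gives

$$m_G=\frac{\int A_GZ_G^{\rho-1}\,\Psi\,d\theta}{\int Z_G^{\rho}\,\Psi\,d\theta},\qquad\Psi=\prod_{e\in G}e^{\lambda-x_e-ix_e\theta_e},$$

with both integrals over $[-\pi,\pi]^G$. On the box $[-\zeta,\zeta]^G$, the integrands equal $J_Ge^{L_G}\prod_e\omega_e$ and $e^{L_G}\prod_e\omega_e$.

Outside the box, some $|\theta_e|>\zeta$. As a polynomial in $t$, the function $Z_G$ is the probability generating function of one biclique. Its constant term is at least $1-Dq^2\ge1/2$. Its coefficient of $t_e$ is at least $q^2(1-Dq)\ge q^2/2$. For $a,b>0$ we have $|a+be^{i\theta}|\le a+b-\frac{ab}{a+b}(1-\cos\theta)$. Applying this to these two terms, and the triangle inequality to the rest, gives

$$|Z_G(z)|\le(1-cq^2\zeta^2)\,Z_G(y-1).$$

Here we used $1/2\le Z_G(y-1)\le2$, which follows from Step 1.

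The polynomial $A_G$ also has nonnegative coefficients in $t$, so $|A_G(z)|\le A_G(y-1)\le2$. Moreover, $Z_G(y-1)^\rho|\Psi|=e^{L_G(y-1)}\le2$. Since $\rho q^2\zeta^2=D^2/64$, both integrands are at most $e^{-cD^2}$ in modulus outside the box. The volume and $\prod_e|I_e|^{-1}$ are both $e^{O(D\log D)}$. Thus

$$|m_G-\tilde m_G(q)|\le e^{-cD^2}.\tag{8}$$

**Step 4: Order of vanishing.** We claim that $F_H(u)=\sum_{G\subseteq H}(-1)^{|H\setminus G|}\tilde m_G(u)$ vanishes at $0$ to order at least $v(H+e_0)-2$.

The Taylor coefficients of $L_H$ and $J_H$ in $u$ are polynomials in $z$. Consider a monomial $u^jz^\nu$ in which $\nu$ has support $S$. Since $v$ is subadditive under unions,

- in $L_H$ it has $j\ge\max\{1,v(S)-2\}$;
- in $J_H$ it has $j\ge v(S+e_0)-2$.

Let $\kappa$ denote the joint cumulants of $\langle\cdot\rangle$. As formal power series in $u$,

$$\tilde m_G=\frac{\partial}{\partial s}\log\langle e^{sJ_G+L_G}\rangle\Big|_{s=0}=\sum_{k\ge0}\frac1{k!}\,\kappa(J_G,\underbrace{L_G,\dots,L_G}_{k}).$$

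Expand each cumulant into monomials with supports $S_0,S_1,\dots,S_k$. The series $J_G,L_G$ arise from $J_H,L_H$ by setting $z_e=0$ for $e\notin G$. The alternating sum $F_H$ therefore keeps exactly the terms with $S_0\cup\dots\cup S_k=H$.

A cumulant vanishes when its arguments split into two nonempty groups whose moments factor. This is an algebraic identity and needs no positivity [21]. In a nonzero term, we can therefore order $S_1,\dots,S_k$ so that each shares an edge with an earlier set, starting from $S_0$. Each such $S_i$ adds at most $v(S_i)-2$ new vertices. The total power of $u$ is thus at least $v(H+e_0)-2$, as claimed.

**Step 5: Schwarz lemma.** Steps 2 and 4 give $|F_H(q)|\le6\cdot2^{|H|}(8\lambda q)^{v(H+e_0)-2}$. Since $H\ne\emptyset$, we have $\Delta_H=\sqrt\lambda\sum_{G\subseteq H}(-1)^{|H\setminus G|}m_G$. Together with (8), this proves the lemma. □

We now finish the proof of Theorem 6. We have $\Delta_\emptyset=0$. If $H+e_0$ is disconnected, then a component that avoids $e_0$ is independent of the rest. Its edges do not affect the conditional means, so $\Delta_H=0$.

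Otherwise, let $h=|H|$ and $j=v(H+e_0)-2$, so that $1\le j\le h\le D$. There are at most $(2n)^j(D+2)^{2h}$ such sets $H$. The terms $e^{-cD^2}$ from Lemma 9 sum to $o(1)$, because there are only $n^{O(D)}$ sets in all.

Put $\vartheta=8p(D+2)^2=o(1)$. By Lemma 9, the sum in Lemma 8 is at most

$$72\lambda\sum_{j\ge1}(128n\lambda^2q^2)^j\sum_{h\ge j}\vartheta^h+o(1)\le144\lambda\sum_{j\ge1}(128n\lambda^2q^2\vartheta)^j+o(1).$$

Finally, $\lambda\cdot n\lambda^2q^2\vartheta=O(D^{24}np/B^2)=O(D^{24}n^{-\delta})=o(1)$. Since $\mathbb EX_{e_0}^2=1-q^2$, Lemma 8 gives $\mathbb E(g-X_{e_0})^2\ge1-o(1)$. □
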